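# Separating Pareto Sets by Space Partitions of Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective optimizer that learns space partitions needs a classifier that discards much of the search space while keeping the Pareto set. We ask which polynomial kernel degree this requires for $M$ convex quadratic objectives in $d$ dimensions. The natural equations of the Pareto set have degree $M$, yet for large $M$ and $d\gg M^2$ the answer is exactly four. For arbitrary Hessians and any convex search space, one quartic keeps all interior Pareto points and at most a $10M^2/d$ fraction of the volume. On a ball it can keep the boundary Pareto points as well. In contrast, there are problems on the ball where every cubic that keeps the Pareto set discards only an $O(M^{-1/12})$ fraction. We also show that the guarantee for hyperplanes breaks down between two and three objectives.

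## 1 Introduction

Multi-objective optimization (MOO) is used when a design must balance competing criteria. Evaluations are often expensive, so it pays to rule out large parts of the search space early.

Formally, we are given a convex body $\Omega\subset\mathbb R^d$ and $M\ge2$ objectives, which in this paper are strictly convex quadratics:

$$\min_{x\in\Omega}\ f_1(x),\dots,f_M(x),\qquad f_j(x)=(x-c_j)^\top H_j(x-c_j),\quad H_j\succ0.\tag{1}$$

The *Pareto set* $\Omega_P$ consists of the points of $\Omega$ that no other point of $\Omega$ dominates.

The optimizer LaMOO (Zhao et al., 2022) repeatedly trains a support vector machine (SVM) to split a region into a good and a bad part. Its analysis assumes an oracle that discards half of a region and probably keeps the optimum. Two observations about (1) support the extension of this idea to MOO. Isotropic objectives have the convex hull of the $c_j$ as their Pareto set, and for $M=2$ the Pareto set lies in two explicit halfspaces. Neither observation covers three objectives with different Hessians, or says how much volume is removed. The experiments use a polynomial kernel of degree 4 and find a linear kernel inferior.

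We therefore ask: **what kernel degree is needed to discard half of the search space while keeping the whole Pareto set?**

A natural guess is $M$. At an interior Pareto point the gradients are linearly dependent, and the minors that express this have degree $M$. We show that the required degree stops growing at four. On the ball, as $M\to\infty$ with $M=o(\sqrt d)$, a quartic can always discard almost everything, while in the worst case a cubic can discard almost nothing.

## 2 Related Work

**Learned partitions.** Classifiers are used to shrink the search space by Hashimoto et al. (2018) and Wang et al. (2020) for one objective, and by Zhao et al. (2022) for several. The two observations above are the closest results to ours that we know.

**Pareto sets of quadratics.** Toure et al. (2019) and Glasmachers (2019) describe the Pareto set of two quadratics. Auger et al. (2026) treat more objectives and constraints. Lovison and Pecci (2014) describe Pareto sets of nondegenerate convex problems as curved simplices. These works parametrize the set. We bound the degree needed to enclose it in a small volume.

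**Techniques.** Our upper bound uses the radial isotropic position of Forster (2002). It was suggested by the bound of Sherstov (2008) on the statistical query dimension of halfspaces. Our lower bound concerns cubics that are nonnegative on sparse vectors. Blekherman et al. (2022) study quadratic forms with this property and bound their distance from the semidefinite cone. We need the measure of the negative set, and must also handle odd terms. The proof borrows pivoted Cholesky factorization and Maurey's method of sparsifying a vector by sampling.

## 3 The Degree of a Space Partition: A Theoretical Analysis

### 3.1 Problem Setting

Let $\mu$ be the uniform probability measure on $\Omega$, and let $\Delta$ be the probability simplex in $\mathbb R^M$. The letters $C,c$ denote positive absolute constants.

For $\lambda\in\Delta$, let $x(\lambda)$ be the unique solution of $\sum_j\lambda_j\nabla f_j(x)=0$. It depends continuously on $\lambda$. By linear scalarization, the Pareto set over all of $\mathbb R^d$ is $P=x(\Delta)$, and

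$$P\cap\Omega\ \subseteq\ \Omega_P\ \subseteq\ P\cup\partial\Omega .$$

If $\Omega$ is an ellipsoid $\{f_{M+1}\le1\}$, the KKT conditions place all of $\Omega_P$ in the unconstrained Pareto set of $f_1,\dots,f_{M+1}$.

**Definition 1 (Valid cut).** A polynomial $p$ is a *valid cut* if $p\ge0$ on $\Omega_P$. It *discards* the fraction $\mu(p<0)$. When $\Omega$ is the unit ball, define

$$\rho_r(d,M)=\inf_{f_1,\dots,f_M}\ \sup\{\mu(p<0):\ p\text{ valid},\ \deg p\le r\}.$$

Thus $\rho_r$ is the fraction that a classifier of degree $r$ can discard in the worst case.

### 3.2 Degree Four Suffices

Let $\mathcal Q$ be the set of polynomials $q$ that are sums of squares of polynomials of degree at most two and satisfy $\mathbb E_\mu q\le1$.

**Theorem 1.** *For every convex body $\Omega$ and all objectives (1), some $q\in\mathcal Q$ satisfies $q\ge\gamma:=d/(10M^2)$ on $P$. Every $q\in\mathcal Q$ satisfies*

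$$\mu(q\ge\gamma)\le\min\Big\{\frac{10M^2}{d},\ 3\exp\big(-c(d/M^2)^{1/4}\big)\Big\}.\tag{2}$$

**Remarks.** The bound does not depend on the Hessians, the centers or the shape of $\Omega$. Since $\partial\Omega$ is a null set, the region $\{q\ge\gamma\}\cup\partial\Omega$ contains $\Omega_P$ and also obeys (2).

The proof uses the Gram matrix of the gradients, whose entries are quadratic in $x$. This matrix is singular on $P$. Its determinant has degree $2M$, but its squared distance from its mean has degree four. For a given distribution on $P$, we rescale the matrix so that this distance is large on average over $P$ and small on average over $\Omega$. The minimax theorem then gives one quartic for all of $P$.

### 3.3 Degree Three Does Not Suffice

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. We show that the Pareto set of $2k+1$ quadratics can pass arbitrarily close to every $k$-sparse vector in the ball. A cubic cannot separate these vectors from a substantial part of the ball.

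**Proposition 1.** *Let $k\le d$. A polynomial of degree at most three that is nonnegative on all $k$-sparse unit vectors is negative on at most a $Ck^{-1/12}$ fraction of the unit sphere.*

**Theorem 2.** *For $3\le M\le d$,*

$$\rho_3(d,M)\le CM^{-1/12},\qquad \rho_4(d,M)\ge1-\frac{10(M+1)^2}{d}.$$

*In particular, if $M$ exceeds an absolute constant and $d\ge20(M+1)^2$, the least degree that can always halve the ball is exactly four.*

### 3.4 Linear Partitions

Hyperplanes fail much earlier, even when the constraint is inactive.

**Theorem 3.** *Let $\Omega$ be the unit ball and $d\ge2$.*

1. *If $M=2$ and $P\subseteq\Omega$, some valid linear cut discards at least $\frac12-C/\sqrt d$.*
2. *There are three objectives with $P\subseteq\Omega$ for which every valid linear cut discards at most $Cd^{-c}$.*

## 4 Learning the Partition from Samples

The quartic can be fitted without knowing the objectives. Let $x_1,\dots,x_n$ be independent samples from any distribution on $P$. Let $\hat q$ minimize the Euclidean norm of the coefficients over

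$$\{q\in\mathcal Q:\ q(x_i)\ge\gamma\text{ for all }i\}.$$

This is a semidefinite program whose data are $\gamma$, the samples and the moments of $\mu$ up to order four.

Theorem 1 makes the program feasible, and the region $\{\hat q\ge\gamma\}$ always obeys (2). For a feasible sampled convex program in $D$ variables with a unique solution, a fresh constraint is violated with probability $O(D/n)$ (Calafiore and Campi, 2005). The region therefore misses a fresh Pareto sample with probability $O(d^4/n)$.

## 5 Conclusion

For many quadratic objectives in high dimension, degree four is necessary and sufficient to halve the search space, and it already removes almost all of it. This is the kernel degree used in LaMOO's experiments. Our results concern what the kernel can represent, and do not analyze the SVM trained on dominance labels. The lower bounds use the ball and very ill-conditioned Hessians. We do not know whether quartics suffice beyond $M\approx\sqrt d$, and we have not optimized the exponent $1/12$.

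## A Proofs

We use three known results.

**(F1)** (Forster, 2002.) Suppose $n\ge M$ and any $M$ of the vectors $\lambda^1,\dots,\lambda^n\in\mathbb R^M$ are linearly independent. Then there is an invertible $B$ such that $u_t=B\lambda^t/\|B\lambda^t\|$ satisfy $\frac1n\sum_tu_tu_t^\top=I/M$.

**(F2)** (Letwin, 2026, Theorem 1.2.) If $X$ is log-concave with mean zero and identity covariance, and $S$ is symmetric, then $\operatorname{Var}(X^\top SX)\le8\|S\|_F^2$.

**(F3)** (Carbery and Wright, 2001.) Under a log-concave probability measure, a polynomial $q$ of degree at most four satisfies $\|q\|_t\le(Ct)^4\|q\|_1$ for $t\ge1$. A nonzero polynomial $Q$ of degree at most two satisfies $\Pr(|Q|\le t)\le C(t/\mathbb E|Q|)^{1/2}$.

### A.1 The Quartic

**Proof of Theorem 1.** After an affine change of variables, $X\sim\mu$ has mean zero and identity covariance. Write $\tilde x=(x,1)$. For every $(d+1)\times(d+1)$ matrix $S$,

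$$\operatorname{Var}(\tilde X^\top S\tilde X)\le10\|S\|_F^2.\tag{3}$$

To see this, symmetrize $S$ and write the form as $X^\top S_0X+2b^\top X+\text{const}$. By (F2), its standard deviation is at most $\sqrt8\|S_0\|_F+2\|b\|\le\sqrt{10}\|S\|_F$. For boxes and ellipsoids, a direct calculation of fourth moments gives (3) with constant 2, so (F2) is not needed there.

*Step 1: finitely many Pareto points.* Let $\lambda^1,\dots,\lambda^n\in\Delta$ satisfy the hypothesis of (F1), and take $B$ and $u_t$ from it. Define

$$J(x)=[\nabla f_1(x),\dots,\nabla f_M(x)]B^{-1},\qquad \Sigma=\mathbb E\,J(X)J(X)^\top .$$

The matrix $\Sigma$ is positive definite, because $w^\top J\equiv0$ forces $H_1w=0$. Write the $j$th column of $\Sigma^{-1/2}J(x)$ as $A_j\tilde x$. Since $\mathbb E\tilde X\tilde X^\top=I$, we have $\sum_jA_jA_j^\top=I_d$. Put

$$G(x)=J(x)^\top\Sigma^{-1}J(x),\qquad \bar G=\mathbb E\,G(X),\qquad q_0(x)=\|G(x)-\bar G\|_F^2 .$$

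Then $G_{jl}(x)=\tilde x^\top A_j^\top A_l\tilde x$ and $\operatorname{tr}\bar G=d$. By (3),

$$\mathbb E_\mu q_0\le10\sum_{j,l}\|A_j^\top A_l\|_F^2=10\operatorname{tr}\Big[\Big(\sum_jA_jA_j^\top\Big)^2\Big]=10d .$$

On the other hand, $J(x(\lambda^t))u_t=0$, so $G(x(\lambda^t))u_t=0$. Hence

$$\frac1n\sum_tq_0(x(\lambda^t))\ \ge\ \frac1n\sum_t\|\bar Gu_t\|^2=\frac{\|\bar G\|_F^2}{M}\ \ge\ \frac{d^2}{M^2}.$$

So $q_0/(10d)$ lies in $\mathcal Q$, and its average over these Pareto points is at least $\gamma$.

*Step 2: all Pareto points.* The set $\mathcal Q$ is convex and compact, since the cone of sums of squares is closed and $\mathbb E_\mu|q|$ is a norm on quartics. Therefore

$$\Phi(\nu)=\max_{q\in\mathcal Q}\int q(x(\lambda))\,d\nu(\lambda)$$

is weakly continuous on probability measures on $\Delta$. The uniform measures of Step 1 are weakly dense, because any empirical measure can be perturbed into general position. Thus $\Phi\ge\gamma$ everywhere, and the minimax theorem gives

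$$\max_{q\in\mathcal Q}\min_{\lambda\in\Delta}q(x(\lambda))=\min_\nu\Phi(\nu)\ge\gamma .$$

*Step 3: volume.* Markov's inequality gives the first bound in (2). By (F3), $\mu(q\ge\gamma)\le((Ct)^4/\gamma)^t$ for $t\ge1$. Taking $t=(\gamma/e)^{1/4}/C$ gives the second bound, which is trivial if this $t$ is below 1. ∎

### A.2 Cubics That Are Nonnegative on Sparse Vectors

For a symmetric matrix $A$ and a symmetric 3-tensor $T$, write $A(y)=y^\top Ay$ and $T(y)=T(y,y,y)$. In Lemmas 1–3 we assume that $k\le d$ exceeds an absolute constant, that $\operatorname{tr}A=1$, and that

$$|T(y)|\le\|y\|\,A(y)\quad\text{for all $k$-sparse }y.\tag{4}$$

Then $a_i:=A_{ii}\ge0$ and $|A_{ij}|\le\sqrt{a_ia_j}$, so $\|A\|_F\le1$. Set $s=\lfloor k/7\rfloor$ and $m=\lfloor\sqrt k\rfloor$.

**Lemma 1.** $\|T\|_F^2\le Cd/k$.

*Proof.* First let $(A_*,T_*)$ satisfy (4) for *all* vectors of some Euclidean space. We claim that

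$$\|T_*\|_F^2\le C(\operatorname{tr}A_*)^2.\tag{5}$$

By adding a vanishing multiple of $I$, we may assume $A_*\succ0$. Take an orthonormal eigenbasis $(e_i)$ with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$. Let $i\le j$, and let $w$ be a unit vector in $\operatorname{span}(e_l:l\ge j)$. Each of $u_1=\sqrt{\alpha_j/\alpha_i}\,e_i$, $u_2=e_j$ and $u_3=w$ has norm at most 1 and $A_*$-value at most $\alpha_j$. With independent random signs,

$$6|T_*(u_1,u_2,u_3)|=\big|\mathbb E\,\epsilon_1\epsilon_2\epsilon_3\,T_*(\epsilon_1u_1+\epsilon_2u_2+\epsilon_3u_3)\big|\le27\alpha_j .$$

Maximizing over $w$ gives $\sum_{l\ge j}(T_*)_{ijl}^2\le21\alpha_i\alpha_j$. Summing over $i\le j$ and using symmetry proves (5).

Now form a random set $S$ by including each coordinate $i$ independently with probability $\pi_i=\min\{1,s(a_i+1/d)\}$. Then $\sum_i\pi_i\le2s$. Let $D$ be diagonal with $D_{ii}^2=s/(d\pi_i)\le1$.

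If $|S|\le7s$, the forms $A(Dy)$ and $T(Dy)$ satisfy (4) on all of $\mathbb R^S$. Since $a_i/\pi_i\le a_i+1/s$, the first has trace at most $8s/d$. By (5),

$$\mathbf 1_{\{|S|\le7s\}}\sum_{i,j,l\in S}\frac{(s/d)^3}{\pi_i\pi_j\pi_l}\,T_{ijl}^2\le C(s/d)^2 .$$

Any indices $i,j,l$, distinct or not, all lie in $S$ with probability at least $\pi_i\pi_j\pi_l$. Independently of this, $S$ has at most $4s$ other elements with probability at least $1/2$. Taking expectations gives $\frac12(s/d)^3\|T\|_F^2\le C(s/d)^2$. ∎

**Lemma 2.** *We can write $A=L+A'$ with $L$ symmetric, $\operatorname{rank}L<m$ and $\|A'\|_F^2\le1/m$.*

*Proof.* Start with $A_0=A$. Suppose $t<m$, $A_t$ is nonnegative on $(k-t)$-sparse vectors, $\operatorname{tr}A_t\le1$ and $\|A_t\|_F^2>1/m$. Rows of $A_t$ with zero diagonal entry vanish. So some $i$ has $(A_t)_{ii}>0$ and $\|A_te_i\|^2/(A_t)_{ii}>1/m$. Set

$$A_{t+1}=A_t-\frac{A_te_ie_i^\top A_t}{(A_t)_{ii}} .$$

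Since $A_{t+1}(y)=\min_hA_t(y+he_i)$, this form is nonnegative on $(k-t-1)$-sparse vectors. Its trace is nonnegative and has dropped by more than $1/m$. The process therefore stops after fewer than $m$ steps, and we let $A'$ be the last matrix. ∎

Let $b_l=\sum_iT_{iil}$. Fix an $m$-dimensional subspace $V$ containing $b$ and the range of $L$, and let $N$ be the orthogonal projection onto $V^\perp$. For $z\in V$ define

$$T(z,N)=\sum_{i,j,l}T_{ijl}z_iN_{jl},\qquad R(z)=A(z)+\operatorname{tr}(AN),\qquad Q(z)=R(z)+\frac{3T(z,N)}{\sqrt d}.$$

**Lemma 3.** *For nonzero $z\in V$ and $\delta=\|z\|\sqrt{2/s}$,*

$$Q(z)\ge-2\delta|R(z)|-2\delta^2-4\delta^3 .$$

*Proof.* We apply (4) to the sum of two independent sparse random vectors.

*A vector with covariance $N$.* Let $v_1,\dots,v_m$ be an orthonormal basis of $V$. By the Cauchy–Binet formula,

$$\|Nw\|^2=\sum_{|S|=m+1}\det\big([v_1,\dots,v_m,w]_S\big)^2 .$$

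Each determinant is a linear form in the coordinates of $w$ indexed by $S$. Thus $N=\sum_S\xi_S\xi_S^\top$ with $\xi_S$ supported on $S$. Choose $S$ with probability $\|\xi_S\|^2/(d-m)$, and let $y''=\pm\sqrt{d-m}\,\xi_S/\|\xi_S\|$ with a random sign. Then $y''$ is symmetric and $(m+1)$-sparse, has norm at most $\sqrt d$, and has covariance $N$. In particular, $\operatorname{tr}(AN)=\mathbb EA(y'')\ge0$.

*A vector with mean $z$.* The weights $\omega_i=\frac12(z_i^2/\|z\|^2+1/d)$ sum to 1 and satisfy

$$|z_i|/\omega_i\le\|z\|\sqrt d,\qquad z_i^2/\omega_i\le2\|z\|^2 .$$

Starting from singletons, merge two blocks of coordinates whenever their union has weight at most $1/s$. At the end at most one block has weight at most $1/(2s)$, so there are at most $2s+1$ blocks.

Independently in each block $B$, choose one $i$ with probability $\omega_i/\omega(B)$ and set $y'_i=z_i\omega(B)/\omega_i$. Set the other coordinates to zero. Then $\mathbb Ey'=z$. Every block that is not a singleton has $\omega(B)\le1/s$, so

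$$\|y'\|^2\le\|z\|^2+\|z\|^2d/s\le\delta^2d .$$

For such a block, $|A(z_B)|\le\|z_B\|^2\sum_{i\in B}a_i\le\delta^2\sum_{i\in B}a_i$. Summing over these blocks gives

$$\mathbb EA(y')-A(z)=\sum_B\Big(\omega(B)\sum_{i\in B}\frac{a_iz_i^2}{\omega_i}-A(z_B)\Big)\le2\delta^2 .$$

*The sum.* The vector $y=y'+y''$ is $k$-sparse, since $2s+m+2\le k$, and $\|y\|\le(1+\delta)\sqrt d$. By (4),

$$(1+\delta)A(y)+T(y)/\sqrt d\ge0,\qquad |T(y')|/\sqrt d\le\delta A(y').$$

Independence and the symmetry of $y''$ give $\mathbb EA(y)=\mathbb EA(y')+\operatorname{tr}(AN)$ and $\mathbb ET(y)=\mathbb ET(y')+3T(z,N)$. Therefore

$$
\begin{aligned}
0&\le(1+2\delta)\,\mathbb EA(y')+(1+\delta)\operatorname{tr}(AN)+3T(z,N)/\sqrt d\\
&\le(1+2\delta)\big(R(z)+2\delta^2\big)+3T(z,N)/\sqrt d .
\end{aligned}
$$

Rearranging proves the lemma. ∎

**Proof of Proposition 1.** We may assume that $k$ is large. Multiply the constant and linear parts of the polynomial $p$ by $\|y\|^2$. This writes $p=A+T$ on the unit sphere, and the inequalities $p(\pm y)\ge0$ give (4). If $\operatorname{tr}A=0$, then $A=0$ and $T$ vanishes on 3-sparse vectors, so $p=0$ on the sphere. Otherwise rescale so that $\operatorname{tr}A=1$.

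Let $g$ be a standard Gaussian vector and $z$ its projection onto $V$. The sign of $p(g/\|g\|)$ is that of

$$F=\big(\|g\|A(g)+T(g)\big)/\sqrt d .$$

We have $\mathbb E[A(g)\mid z]=R(z)$ and $\mathbb E[T(g)\mid z]=T(z)+3T(z,N)$. Hence

$$F-Q(z)=\Big(\frac{\|g\|}{\sqrt d}-1\Big)A(g)+\big(A(g)-R(z)\big)+\frac{T(g)-\mathbb E[T(g)\mid z]}{\sqrt d}+\frac{T(z)}{\sqrt d}.$$

We bound the $L^1$ norms of the four terms.

- Since $\mathbb EA(g)^2=1+2\|A\|_F^2\le3$, the first is at most $\sqrt{6/d}$.
- Since $L(g)$ is a function of $z$, the second is at most $(\operatorname{Var}A'(g))^{1/2}\le\sqrt{2/m}$.
- Since $b^\top g$ is a function of $z$ and $\mathbb E(T(g)-3b^\top g)^2=6\|T\|_F^2$, the third is at most $C/\sqrt k$ by Lemma 1.
- The same identity within $V$, with Cauchy–Schwarz for the linear part, gives $\mathbb ET(z)^2\le(6+9m)\|T\|_F^2$. So the fourth is at most $C\sqrt{m/k}$.

Thus $\mathbb E|F-Q|\le Ck^{-1/4}$.

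In Lemma 3 we have $\mathbb ER(z)^2\le3$, $\mathbb E\delta^2=2m/s$ and $\mathbb E\delta^3\le C(m/s)^{3/2}$. It follows that $\mathbb E\max(-Q,0)\le Ck^{-1/4}$.

Finally, $Q$ has degree at most two and mean 1. By (F3) and Markov's inequality,

$$\Pr(F<0)\le\Pr(|Q|\le t)+\Pr(Q<-t)+\Pr(|F-Q|>t)\le C\sqrt t+\frac{Ck^{-1/4}}{t}.$$

Take $t=k^{-1/6}$. ∎

### A.3 Pareto Sets That Approach All Sparse Vectors

**Proof of Theorem 2.** For the bound on $\rho_4$, apply Theorem 1 to $f_1,\dots,f_M,\|x\|^2$ and use the cut $q-\gamma$.

For $\rho_3$, let $k=\lfloor(M-1)/2\rfloor$. Repeating an objective does not change the Pareto set, so it suffices to construct $2k+1$ objectives. Put $u_l=x_1+\dots+x_l$. For $0<\tau<1$ define

$$f_0=\sum_{l=1}^du_l^2,\qquad f_j^\pm=\sum_{l=1}^d\tau^{-jl}\big(u_l\mp\sqrt k\big)^2\quad(1\le j\le k).$$

These have the form (1).

Let $\|y\|<1$, with support contained in $\{l_1<\dots<l_k\}$. Set $v_0=0$ and $v_j=y_{l_1}+\dots+y_{l_j}$, so that $|v_j|\le\sqrt k$. Let $w_j=\tau^{\sum_{i\le j}(l_i-1/2)}$. Give $f_0$ the weight $w_0=1$, and give $f_j^\pm$ the weight $w_j(1\pm v_j/\sqrt k)/2$. The weighted sum is minimized at

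$$u_l=\frac{\sum_{j=0}^kw_j\tau^{-jl}v_j}{\sum_{j=0}^kw_j\tau^{-jl}} .$$

The exponent of $\tau$ in the $j$th weight is $\sum_{i\le j}(l_i-l-1/2)$. It has a unique minimum at $j=\#\{i:l_i\le l\}$. Hence $u_l\to y_1+\dots+y_l$ as $\tau\to0$. So $y$ is a limit of points of the Pareto sets $\Omega_P$.

Let $\varepsilon=Ck^{-1/12}$ be the bound of Proposition 1. Suppose that for every $\tau$ some valid cut $p_\tau$ of degree at most three discards more than $2\varepsilon$. Normalize the coefficients and pass to a limit $p\ne0$ along a sequence $\tau\to0$.

The polynomial $p$ is nonnegative on all $k$-sparse vectors of the open ball. Applying Proposition 1 on each concentric sphere gives $\mu(p<0)\le\varepsilon$. Since $\{p=0\}$ is a null set, $\mu(p_\tau<0)\to\mu(p<0)$, a contradiction. ∎

### A.4 Hyperplanes

**Proof of Theorem 3, part 1.** If $0$ is not interior to $\operatorname{conv}P$, some hyperplane through $0$ is valid and discards one half. Assume that $0$ is interior.

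Parametrize $P$ by $x(t)$ with $\lambda=(1-t,t)$, and let $W(t)=\det((1-t)H_1+tH_2)>0$. By Cramer's rule, $\ell\mapsto W(t)\ell(x(t))$ maps affine functions to polynomials of degree at most $d$. This map is injective, and hence bijective.

Since $0$ is interior, there is a probability measure $\nu$ on $[0,1]$ with infinite support and $\int x(t)\,d\nu=0$. Gauss quadrature for $d\nu/W$ with $n=\lfloor d/2\rfloor+1$ nodes is exact up to degree $2n-1\ge d$. It gives nodes $t_i\in[0,1]$ and weights $w_i>0$ with

$$\ell(0)=\sum_{i=1}^nw_i\,\ell(x(t_i))\quad\text{for every affine }\ell .$$

The weights sum to 1, so we may assume $w_1\le1/n$.

Let $\ell$ correspond to $\prod_{i\ne1}(t-t_i)^2$. It is a nonconstant valid cut, and we scale it to have unit gradient. Then

$$\ell(0)=w_1\ell(x(t_1))\le(\ell(0)+1)/n,$$

so $\ell(0)\le1/(n-1)$. A one-dimensional marginal of $\mu$ has density at most $C\sqrt d$, which gives the claim. ∎

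**Lemma 4.** *Let $h_{ij}>0$, and let $\phi_{ij}$ be affine functions of $\xi_1,\dots,\xi_{i-1}$. Define $\xi(\lambda)$ recursively by*

$$\xi_i=\frac{\sum_j\lambda_jh_{ij}\phi_{ij}(\xi)}{\sum_j\lambda_jh_{ij}} .$$

*Then $\xi(\cdot)$ is a uniform limit on $\Delta$ of the maps $x(\cdot)$ of objectives of the form (1).*

*Proof.* Take $f_j=\sum_i\varepsilon^ih_{ij}(\xi_i-\phi_{ij}(\xi))^2$ and divide the $i$th stationarity equation by $2\varepsilon^i$. As $\varepsilon\to0$, the coefficients converge uniformly to those of the triangular system defining $\xi$. That system has a uniformly bounded inverse on $\Delta$. ∎

**Proof of Theorem 3, part 2.** The construction imitates the $\ell_1$-sum of low-dimensional Euclidean balls, a standard example in convex geometry. We may assume that $d$ is large. Let

$$m=\lfloor\tfrac12\log_5d\rfloor,\qquad L=\lfloor(d-5^m)/m\rfloor,\qquad D=d-mL .$$

Then $5^m\le D\le L$. Choose unit vectors $v_1,\dots,v_D$ that form a $\frac12$-net of the unit sphere in $\mathbb R^m$.

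For $j\in\{1,2\}$ and $0<\tau<1$, put

$$\theta_{j,n}=\frac{\lambda_j}{\lambda_j+\tau^n(1-\lambda_j)}\in[0,1].$$

This is nondecreasing in $n$. Lemma 4 allows each new variable to be $\theta_{j,n}\phi+(1-\theta_{j,n})\psi$, where $\phi,\psi$ are affine in the earlier variables. Define, in order,

$$\sigma=2\theta_{2,L+1}-1,\qquad Y_i=\theta_{1,i}\,\sigma\quad(1\le i<D),\qquad Z_l=\theta_{2,l}\sum_{i=1}^Dy_iv_i\quad(1\le l\le L).$$

Here $y_i=Y_i-Y_{i-1}$, with $Y_0=0$ and $Y_D=\sigma$. Also set $z_l=Z_l-Z_{l-1}$, with $Z_0=0$. Then $(y,z)\in\mathbb R^D\times(\mathbb R^m)^L=\mathbb R^d$ is an invertible linear change of variables. By monotonicity of the $\theta_{j,n}$, we have $\sum_i|y_i|\le1$ and $\sum_l\|z_l\|\le1$ for every $\lambda$.

Take $\lambda_1=\tau^{i-1/2}$ and $\lambda_2=\tau^{l-1/2}$, where $1\le i\le D$ and $1\le l\le L+2$. As $\tau\to0$,

$$(y,z)\to\begin{cases}(e_i,\ e_l\otimes v_i)&l\le L,\\ (e_i,0)&l=L+1,\\ (-e_i,0)&l=L+2.\end{cases}$$

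The convex hull of these limits contains all the points $(\pm e_i,0)$ and $(0,\frac12e_l\otimes v_i)$. Its support function at a unit vector $(a,b)$ is therefore at least

$$\max\Big\{\frac{\|a\|}{\sqrt D},\ \frac{\|b\|}{4\sqrt L}\Big\}\ge\frac1{4\sqrt{2L}} .$$

Choose $\tau$ small, and then $\varepsilon$ small in Lemma 4. The resulting Pareto set lies in the ball of radius 2, and its convex hull contains the ball of radius $1/(6\sqrt L)$.

After scaling by $\frac12$, we have $P\subseteq\Omega$, and every halfspace containing $P$ contains the ball of radius $h=1/(12\sqrt L)$. The discarded cap lies in a ball of radius $\sqrt{1-h^2}$. Its measure is thus at most $e^{-dh^2/2}\le e^{-m/288}\le Cd^{-c}$. ∎
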